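# When Is the Linear Horizon Cost of Joint KL Unavoidable? A Characterization by Order Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning a shared next-token predictor from $n$ independent sequences of length $H$, under misspecification and in joint Kullback–Leibler (KL) divergence. For every class of predictors on a finite vocabulary, we determine whether the minimax estimation error grows linearly in $H$. The minimax is over all learners, proper or not, and over all processes that generate the states the predictor reads.

The answer is the *order dimension*, the number of arbitrarily long threshold families that the class can set independently. Its scale-sensitive version gives the coefficient of $H$, up to a factor depending only on the vocabulary size and on the slack in the approximation factor. For a deterministic binary class of finite order dimension $d\ge1$, the error is $\Theta(dH/n)$ with universal constants, once $n\ge d$ and $H$ exceeds a class-dependent multiple of $\log^2(2n)$. For networks, $d$ is at most the number of unbounded parameters, whatever the depth.

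These results need no mixing, no bound on density ratios and no knowledge of the dynamics. For nonparametric classes with probabilities bounded below, we also obtain worst-case rates that are tight up to logarithms at every horizon.

## 1 Introduction

An autoregressive model applies one conditional law repeatedly to generate a sequence. Its population log-loss is, up to a constant, the KL divergence between the true and modeled laws of the whole sequence. Training data consist of $n$ independent documents, each containing $H$ dependent tokens. The error might therefore be governed by the $nH$ tokens or only by the $n$ documents.

Xu, Yuan and Zhan (2026) pose this problem through oracle inequalities of the form

$$
\mathrm{KL}(P^\star\|P^{\hat\pi})\;\le\; C_{\rm apx}\inf_{\pi\in\Pi}\mathrm{KL}(P^\star\|P^{\pi})\;+\;\text{estimation error},
$$

and ask which dependencies on $H$ are intrinsic. For a finite base class $\Pi_0$ with bounded log density ratios, they obtain a constant $C_{\rm apx}$ and estimation error $\tilde O(H\log|\Pi_0|/n)$. They prove a lower bound linear in $H$ for decomposable classes, and argue that it persists when one predictor is shared across steps.

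The shared case is more delicate. Their hard instances use a different predictor at each step, so relative to the shared class the resulting loss includes approximation error. For a finite shared class, the progressive mixture rule has $C_{\rm apx}=1$ and expected estimation error at most $\log|\Pi_0|/(n+1)$ (Yang, 2000; Catoni, 2004; see also Doron-Arad et al., 2026). Chen et al. (2025) prove an $\Omega(H/n)$ bound for a shared linear model, but only for proper learners. This leaves the following question.

*For which shared classes must every learner pay linearly in the horizon, and with what coefficient?*

One line of earlier work studies other losses. Foster et al. (2024) give horizon-free bounds in squared Hellinger distance, and Rohatgi et al. (2025) study the computational cost of misspecification in that distance. Joshi et al. (2025), Hanneke et al. (2026) and Doron-Arad et al. (2026) study prediction of the final token. Unlike joint KL, these losses do not add a charge for each mispredicted token.

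A second line covers the two extremes of our problem. For $H=1$ it is conditional density estimation, governed by empirical entropy (Bilodeau et al., 2023). For $n=0$ it is online learning, governed for binary classes by the Littlestone dimension (Ben-David et al., 2009). The coefficient of $H$ turns out to be a different quantity. It is a scale-sensitive, single-class version of the independent-order patterns of Shelah (1990, III.7), which Guingona and Hill (2015) relate to op-dimension in model theory.

| Base class | $C_{\rm apx}$ | Minimax estimation error |
|---|---|---|
| Any shared class, $n$ fixed, $H\to\infty$ | $1+\varepsilon$ | $\Theta(H\Lambda_{n+1}/(n+1))+o(H)$ |
| Deterministic binary, order dimension $1\le d\le n$ | $1$ | $\Theta(dH/n)$ |
| Logistic, $2\le p\le n$ unbounded weights | $1$ | $\Theta(pH/n)$ |
| Worst class of entropy $\gamma^{-\alpha}$, shared | $1+\varepsilon$ | $\tilde\Theta\big(H(nH)^{-2/(2+\alpha)}+Hn^{-\min\{1,2/\alpha\}}\big)$ |
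| Worst class of entropy $\gamma^{-\alpha}$, decomposable | $1+\varepsilon$ | $\tilde\Theta\big(Hn^{-2/(2+\alpha)}\big)$ |

**Table 1.** The vocabulary and $\varepsilon$ are fixed, and $\Lambda$ is defined in Section 2. Rows 2 and 3 require $H\ge B\log^2(2n)$ for a class-dependent $B$. Rows 4 and 5 hold for all $H$ and $n\ge2$, with token probabilities bounded below.

### 1.1 Main Results and Takeaways

- **A characterization for every class.** The estimation error is linear in $H$ if and only if the order dimension is positive. Theorems 3.1 and 4.1 give matching bounds on the coefficient, with no logarithmic loss in $n$ or $H$.

- **Oracle bounds uniform in the sample size.** For classes of finite pseudo-dimension, the same coefficient holds for all $n$ and $H$, up to an arbitrarily small slack and an additive $O(\log^2(nH)/n)$ term (Theorem 3.2).

- **Networks.** The coefficient is controlled by the number of unbounded parameters (Corollary 3.3). Learners that do not adapt within the test sequence can lose a factor of the depth (Proposition 4.2).

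- **Nonparametric rates.** The optimal per-token rate is the sum of a term in $nH$ and a term in $n$ (Theorems 3.4 and 4.3). Parameter sharing can improve it by a polynomial factor.

**Documents versus tokens.** Longer documents can replace more documents indefinitely exactly when the order dimension is zero. For a deterministic binary class of order dimension $d\ge1$, reaching a small per-token error $\gamma$ takes $\Theta(d/\gamma)$ documents when their length is unrestricted.

## 2 Problem Setting

Let $\mathcal A$ be a vocabulary of size $K\ge2$ and let $\Delta$ be its probability simplex. Write $\rho(a,b)=\|\sqrt a-\sqrt b\|_2$, so that $\rho^2(a,b)\le\min\{2,\mathrm{KL}(a\|b)\}$. Let $\mathcal X$ be a state space, taken countable to avoid measurability questions. The base class $\Pi_0$ is any nonempty set of maps $f:\mathcal X\to\Delta$.

A trajectory $S=(x_1,u_1,\dots,x_H,u_H)$ has an arbitrary law $P^\star$. In language modeling, $x_h=\phi(z,u_{<h})$ is computed from a prompt $z$ and the prefix by a *backbone* $\phi$. The identity backbone with no prompt gives the setting of Xu et al. (2026). An observed prompt can be appended to the state without changing the complexity measures below. In imitation learning, states follow unknown stochastic dynamics.

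A *policy* $\pi$ chooses $\pi_h\in\Delta$ as a function of $(x_{\le h},u_{<h})$. Let $\pi^\star$ be the token conditionals of $P^\star$, and let $P^\pi$ be the law obtained on replacing them by $\pi$. Then

$$
L(\pi):=\mathrm{KL}(P^\star\|P^\pi)=\mathbb E\sum_{h=1}^H\log\frac{\pi_h^\star(u_h)}{\pi_h(u_h)}.
$$

**Shared and decomposable classes.** We identify $f\in\Pi_0$ with the shared policy $\pi_h=f(x_h)$. For $\varepsilon\in[0,1]$, define

$$
\mathsf{Est}_\varepsilon(n,H)=\inf_{\hat\pi}\sup_{P^\star}\Big\{\mathbb E\,L(\hat\pi)-(1+\varepsilon)\inf_{f\in\Pi_0}L(f)\Big\}.
$$

The learner may be randomized and may return any policy after seeing $n$ independent trajectories. The supremum is over laws with $\inf_fL(f)<\infty$. For the decomposable class, the comparator ranges over $\Pi_0^H$ instead.

**Independent thresholds.**

**Definition 2.1.** Let $(a_i,b_i)_{i\le m}$ be pairs in $\Delta$. A *$(k,\eta)$-grid* for them consists of states $x^{i,l}$ for $i\in[m]$, $l\in[k]$, with repetitions allowed, and predictors $f_t\in\Pi_0$ for $t\in\{0,\dots,k\}^m$, such that

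$$
\rho\big(f_t(x^{i,l}),a_i\big)\le\eta\ \text{ if } l\le t_i,\qquad
\rho\big(f_t(x^{i,l}),b_i\big)\le\eta\ \text{ if } l>t_i .
$$

The pairs form a *pattern of width $m$* if they have a $(k,\eta)$-grid for every $k\ge1$ and $\eta>0$. Set

$$
\Lambda_m=\sup_{\text{patterns of width }m}\ \sum_{i=1}^m\rho^2(a_i,b_i),
\qquad
\mathrm{ord}(\Pi_0)=\sup_{\text{all patterns}}\#\{i:a_i\ne b_i\}.
$$

We call $\mathrm{ord}=\mathrm{ord}(\Pi_0)$ the *order dimension*.

Deleting a pair preserves a pattern. So does appending $(b_1,b_1)$: take a grid of length $k+1$, keep $t\in\{0,\dots,k\}^m$, and repeat $x^{1,k+1}$ in the new coordinate. Hence $\Lambda_m$ is nondecreasing, and it is positive exactly when $\mathrm{ord}>0$. For deterministic classes, $\Lambda_m=2\min\{\mathrm{ord},m\}$.

For deterministic binary classes, $\mathrm{ord}\le\mathrm{VC}$, and the two are infinite together. For these classes, $\mathrm{ord}=0$ exactly when the Littlestone dimension is finite (Shelah, 1990; see Alon et al., 2019).

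Any class with finite uniform covers at all scales has $\mathrm{ord}=0$, because a pair $a_i\ne b_i$ would give arbitrarily many separated predictors. This includes the classes with finite log-ratio covers treated by Xu et al. (2026).

## 3 Upper Bounds in Joint KL

### 3.1 Oracle Inequalities Governed by Order Dimension

Define

$$
\Gamma_m=\min\Big\{\min\{\mathrm{ord},m\}\log K,\ \ \frac{28K}{\varepsilon}\Lambda_m\Big\},
$$

where the second entry is omitted if $\varepsilon=0$.

**Theorem 3.1 (Every class).** For every $\Pi_0$, $n\ge0$, $\varepsilon\in[0,1]$ and $\zeta>0$, there is $B<\infty$ such that, for all $H$,

$$
\mathsf{Est}_\varepsilon(n,H)\le\frac{(\Gamma_{n+1}+\zeta)H}{n+1}+B\log(2H).
$$

Here $B$ may depend on $n$. The next theorem removes this dependence. The *pseudo-dimension* of $\Pi_0$ is the VC dimension of the functions $(x,u,c)\mapsto\mathbf 1\{f(u|x)>c\}$.

**Theorem 3.2 (Uniformity in $n$).** Suppose that $\Pi_0$ has finite pseudo-dimension. For every $\varepsilon\in[0,1]$ and $\zeta>0$, there is $B<\infty$ such that, for all $n,H\ge1$,

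$$
\mathsf{Est}_\varepsilon(n,H)\le\frac{(\Gamma_{n+1}+\zeta)H+B\log^2(2nH)}{n+1}.
$$

**Comparison with covering bounds.** In the bounds of Xu et al. (2026), the horizon multiplies the log-cardinality or log covering number of the class. In Theorem 3.2, the size of the class affects only the logarithmic term.

For the next result, a map is *definable* if it is first-order definable in the real field with exponentiation. Every fixed network built from affine, ReLU, sigmoid, softmax-attention and normalization layers is definable.

**Corollary 3.3 (Networks).** Let $\mathcal X\subset\mathbb R^D$ and $\Pi_0=\{f_{\theta,\psi}\}$, where $\theta\in\mathbb R^p$ and $\psi$ ranges over a compact Euclidean box. Suppose that $(\theta,\psi,x)\mapsto f_{\theta,\psi}(x)$ is definable, and is continuous in $\psi$ uniformly over all arguments. Then $\mathrm{ord}\le p$. Consequently, for every $\zeta>0$ there is $B$ with

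$$
\mathsf{Est}_0(n,H)\le\frac{(p\log K+\zeta)H+B\log^2(2nH)}{n+1}\qquad\text{for all }n,H\ge1 .
$$

**Core proof ideas.** The difficulty is that the dynamics are unknown and may depend on the teacher. There is then no fixed tree of future states on which to count predictors.

We first consider a noiseless problem, in which states are labeled by the quantized outputs of a comparator. We fit predictors to prefixes of all $m$ documents, cut at many nested scales. An earlier state is a *twin* of the current state if the relevant fitted predictors cannot distinguish them. We list every label that occurs on a twin at every scale.

At a random time, the true label is in the list with high probability. On the other hand, a Ramsey argument turns any choice of listed labels, one per document, into a grid. So at most $\mathrm{ord}$ documents can be ambiguous at once.

The rest of the proof uses known tools. We guess labels on a sparse subsample (Ben-David et al., 2009; Hanneke et al., 2023), aggregate the guesses within the test sequence, and apply leave-one-out symmetry (Haussler et al., 1994). Sample compression reduces $m$ to a constant and gives Theorem 3.2. Hanneke et al. (2026) also use compression to remove a dependence on length, and random nested scales appear in Drucker (2013).

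### 3.2 Nonparametric Classes at Every Horizon

Let $\mathcal E(\gamma)$ be one plus the largest, over sets of at most $nH$ states, of the log covering number of $\Pi_0$ at radius $\gamma$. Covers have centers in $\Pi_0$ and use the metric $\max_x\rho(f(x),g(x))$ on those states.

**Theorem 3.4.** Suppose that $f(u|x)\ge e^{-G}$ throughout $\Pi_0$. For all $n\ge2$, $H\ge1$ and $\varepsilon,\gamma\in(0,1]$,

$$
\mathsf{Est}_\varepsilon(n,H)\lesssim\frac{\mathcal E(\gamma)}n+\frac{e^GH}{\varepsilon}\Big(\gamma^2+\int_\gamma^1r\min\Big\{1,\frac{\mathcal E(r)}n\Big\}\,dr\Big).
$$

In particular, if $\mathcal E(r)\le r^{-\alpha}\,\mathrm{polylog}(nH)$ for $r\le1$, then for fixed $\alpha>0$, $G$ and $\varepsilon$,

$$
\mathsf{Est}_\varepsilon(n,H)/H=\tilde O\big((nH)^{-2/(2+\alpha)}+n^{-\min\{1,2/\alpha\}}\big).
$$

The first term is the classical rate for $nH$ independent tokens. The second pays for regions of the state space that no training document visits. The estimator aggregates an empirical cover, as in Rakhlin et al. (2017) and Bilodeau et al. (2023). A related two-term law is known for functional data (Cai and Yuan, 2011).

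## 4 Lower Bounds in Joint KL

Let $\mathrm{JS}(a,b)=\frac12\mathrm{KL}(a\|\frac{a+b}2)+\frac12\mathrm{KL}(b\|\frac{a+b}2)$. This is at least $\rho^2(a,b)/4$, and it equals $\log2$ for distinct point masses.

**Theorem 4.1 (Every class and every learner).** For all $\Pi_0$, $n\ge0$, $H\ge1$ and $\varepsilon\in[0,1]$,

$$
\mathsf{Est}_\varepsilon(n,H)\ \ge\ \frac{H}{e(n+1)}\sup_{\text{patterns of width }n+1}\sum_i\mathrm{JS}(a_i,b_i)\ \ge\ \frac{H\Lambda_{n+1}}{4e(n+1)}.
$$

The instances proving this are realizable and autoregressive, and their prompt law and backbone may be revealed to the learner.

Since the instances are realizable, a larger approximation factor would not help. Together, Theorems 3.1 and 4.1 give, for every class, every $n$ and every $\varepsilon\in(0,1]$,

$$
\frac1{4e}\cdot\frac{\Lambda_{n+1}}{n+1}\le\liminf_{H\to\infty}\frac{\mathsf{Est}_\varepsilon(n,H)}H\le\limsup_{H\to\infty}\frac{\mathsf{Est}_\varepsilon(n,H)}H\le\frac{28K}\varepsilon\cdot\frac{\Lambda_{n+1}}{n+1}.
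$$

For deterministic binary classes, both limits lie within a factor $e$ of $\min\{\mathrm{ord},n+1\}\log2/(n+1)$, even at $\varepsilon=0$.

**Logistic predictors.** Let $f_\theta(1|x)=1/(1+e^{-\langle\theta,x\rangle})$ with $\theta\in\mathbb R^p$ and $x\in\mathbb Q^p$. Take $x^{i,l}=e_i-(l-\frac12)e_p$ for $i<p$, and $\theta=\lambda(t_1,\dots,t_{p-1},1)$ with $\lambda\to\infty$. This gives a pattern with $p-1$ pairs of distinct point masses. Thus, for $p\ge2$ and $n\ge p$,

$$
\frac{(p-1)H\log2}{e(n+1)}\le\mathsf{Est}_0(n,H)\le\frac{(p\log2+\zeta)H+B\log^2(2nH)}{n+1}.
$$

**Learners that do not adapt in context.** Call a learner *stepwise* if its prediction at step $h$ depends on the test trajectory only through $x_h$. Applied to $\Pi_0$, the ERM, posterior and lifted learners of Xu et al. (2026) are stepwise.

**Proposition 4.2.** For stepwise learners, the first inequality of Theorem 4.1 holds with the supremum extended to all $(n+1)$-tuples of pairs that have a $(1,\eta)$-grid for every $\eta>0$.

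For deterministic binary classes, this replaces order dimension by VC dimension. There are ReLU architectures with at most $p$ weights and $\ell$ layers whose VC dimension is $\Omega(p\ell\log(p/\ell))$, provided $\ell$ and $p/\ell$ exceed a constant (Bartlett et al., 2019). Give such a network a sigmoid output, and let $n$ exceed this dimension. Stepwise learners then pay $\Omega(p\ell\log(p/\ell)H/n)$, whereas the optimum for long sequences is $O(pH/n)$.

**The value of sharing.** Let $\mathcal T_\alpha$ be the binary class on $\mathbb N\times\mathbb Z$ defined by

$$
f_\theta(1|i,j)=\tfrac12\pm\tfrac14i^{-1/\alpha},\qquad \theta\in\mathbb Z^{\mathbb N},
$$

with the plus sign exactly when $j\le\theta_i$.

**Theorem 4.3.** The class $\mathcal T_\alpha$ satisfies $\mathcal E(r)\lesssim_\alpha r^{-\alpha}\log(2nH)$ for $r\le1$. For fixed $\alpha>0$ and $\varepsilon\in(0,1]$, and all $n\ge2$ and $H\ge1$, its minimax estimation error per token is

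$$
\tilde\Theta\big((nH)^{-2/(2+\alpha)}+n^{-\min\{1,2/\alpha\}}\big)\ \text{ if shared},\qquad
\tilde\Theta\big(n^{-2/(2+\alpha)}\big)\ \text{ if decomposable}.
$$

## 5 From Joint KL to Interventions in Policy Learning

Pinsker's inequality gives no rollout guarantee once joint KL exceeds a constant, but joint KL still controls the amount of supervision needed. Consider a deterministic binary expert in $\Pi_0$, acting under unknown dynamics. The learner is deployed after $n$ demonstrations. The expert overrides each wrong action, so the trajectory keeps the expert's law.

**Corollary 5.1.** Let $\Pi_0$ be deterministic and binary, with finite VC dimension and order dimension $d$. For every $\zeta>0$ there is $B$ such that, for all $n,H\ge1$, the minimax expected number of overrides lies between

$$
\frac{\min\{d,n+1\}H}{2e(n+1)}\qquad\text{and}\qquad\frac{(\min\{d,n+1\}+\zeta)H+B\log^2(2nH)}{n+1}.
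$$

## 6 Conclusion

Under parameter sharing, a linear horizon cost in joint KL is unavoidable exactly when the class contains arbitrarily long threshold families. Its coefficient counts independent such families, weighted by their separation. It remains open to attain this coefficient efficiently and to find the best dependence on the vocabulary size.

## A Proofs of Theorems 3.1 and 3.2 (Main Upper Bounds)

For $a,q\in\Delta$, with $u$ ranging over the support of $a$, put

$$
D_\varepsilon(a\|q)=\varepsilon\log\sum_ua(u)\Big(\frac{a(u)}{q(u)}\Big)^{1/\varepsilon}\quad(\varepsilon>0),\qquad
D_0(a\|q)=\max_u\log\frac{a(u)}{q(u)}.
$$

These are Rényi divergences, and $0\le D_\varepsilon\le D_0$. The *cost* of a policy $q$ against $f$ on a trajectory $S$ is

$$
c(f,q;S)=\sum_{h=1}^HD_\varepsilon\big(f(x_h)\|q_h\big).
$$

Lemma D.1 converts bounds on this cost into oracle inequalities.

### A.1 Step 1: prediction from twins

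Fix a finite partition $\mathcal C$ of $\Delta$ into nonempty cells, and write $[a]$ for the cell containing $a$. A *cell grid* for pairs of cells $(\mathsf a_i,\mathsf b_i)$ is defined as in Definition 2.1, with membership in the cell replacing distance at most $\eta$.

**Lemma A.1.** For all $m,k\ge1$ and $\delta>0$, there are an integer $N$ and a rule with the following properties. The rule takes $m$ sequences $(x^i_s,y^i_s)_{0\le s<N}$ in $\mathcal X\times\mathcal C$ and indices $s_1,\dots,s_m\in\{0,\dots,N-1\}$. From sequence $i$ it reads only the states up to time $s_i$ and the labels before time $s_i$. It returns lists $Y_1,\dots,Y_m\subseteq\mathcal C$.

If some $f\in\Pi_0$ satisfies $y^i_s=[f(x^i_s)]$ for all $i$ and $s$, then:

(a) For independent uniform indices, $\Pr(y^i_{s_i}\notin Y_i)\le\delta$ for each $i$.

(b) For all indices, there are cells $\mathsf b_1,\dots,\mathsf b_m$ such that, for every choice of $\mathsf a_i\in Y_i\cup\{\mathsf b_i\}$, the pairs $(\mathsf a_i,\mathsf b_i)$ have a cell grid of length $k$.

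**Proof.** By the product Ramsey theorem (Graham et al., 1990), there is $R$ such that every coloring of $\{0,\dots,R-1\}^m$ with $|\mathcal C|^m$ colors is constant on some product of $m$ sets of size $k+1$. Put

$$
M=|\mathcal C|^{R^m+1},\qquad Q=\lceil RM/\delta\rceil,\qquad N=Q^R .
$$

For $0\le j\le R$, let $\tau^i_j=Q^{R-j}\lfloor s_i/Q^{R-j}\rfloor$. This keeps the first $j$ base-$Q$ digits of $s_i$, so $0=\tau^i_0\le\dots\le\tau^i_R=s_i$.

*The rule.* For each $\mathbf j\in\{0,\dots,R-1\}^m$, choose $g_{\mathbf j}\in\Pi_0$ that agrees, in every sequence $i$, with all labels before time $\tau^i_{j_i}$. Make this choice by a fixed function of those labeled prefixes, using a default predictor if none agrees. Define the signature

$$
\sigma^i_j(x)=\big([g_{\mathbf j}(x)]:\ \mathbf j\text{ with }j_i\le j\big).
$$

A *level-$j$ twin* in sequence $i$ is a time $s\in[\tau^i_j,\tau^i_{j+1})$ with $\sigma^i_j(x^i_s)=\sigma^i_j(x^i_{s_i})$. Put a cell in $Y_i$ if, for every $j<R$, it is the label of some level-$j$ twin. This uses only the permitted data.

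*Proof of (a).* Fix $i$ and $j<R$. Condition on $\tau^i_j$ and on the indices of the other sequences. The map $\sigma^i_j$ is now fixed, and $s_i$ is uniform on the interval of length $Q^{R-j}$ starting at $\tau^i_j$. Divide this interval into $Q$ equal pieces. The piece containing $s_i$ starts at $\tau^i_{j+1}$.

Color each time $s$ in the interval by $(\sigma^i_j(x^i_s),y^i_s)$. There are at most $M$ colors, so at most $M$ pieces contain the first occurrence of a color. If $s_i$ lies in any other piece, its color occurs in an earlier piece. That occurrence is a level-$j$ twin with label $y^i_{s_i}$. Level $j$ therefore fails with probability at most $M/Q$, and a union bound over $j$ proves (a).

*Proof of (b).* Color $\mathbf j$ by $([g_{\mathbf j}(x^i_{s_i})])_{i\le m}$. Take a monochromatic product $\prod_i\{j^i_0<\dots<j^i_k\}$, and call its color $(\mathsf b_i)_{i\le m}$. For $t\in\{0,\dots,k\}^m$, set

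$$
f_t=g_{(j^1_{t_1},\dots,j^m_{t_m})}.
$$

Then $[f_t(x^i_{s_i})]=\mathsf b_i$ for all $t$ and $i$. If $\mathsf a_i=\mathsf b_i$, take $x^{i,l}=x^i_{s_i}$ for every $l$. Otherwise, let $x^{i,l}$ be the state at a level-$j^i_{l-1}$ twin with label $\mathsf a_i$. There are two cases.

- If $l\le t_i$, then $j^i_{l-1}+1\le j^i_{t_i}$. The twin lies in the prefix fitted by $f_t$, so $[f_t(x^{i,l})]=\mathsf a_i$.
- If $l>t_i$, then $j^i_{t_i}\le j^i_{l-1}$. The predictor $f_t$ enters the signature at the twin's level, so $[f_t(x^{i,l})]=[f_t(x^i_{s_i})]=\mathsf b_i$.

This is the required cell grid. $\square$

### A.2 Step 2: a leave-one-out cover

**Proposition A.2.** For every $m\ge1$, $\varepsilon\in[0,1]$ and $\zeta>0$, there is $B$ with the following property. For every $H$, one can assign to each $(m-1)$-tuple $T$ of trajectories a set $\mathcal Q(T)$ of at most $(2H)^B$ policies so that

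$$
\sum_{i=1}^m\ \min_{q\in\mathcal Q(S_{-i})}c(f,q;S_i)\le(\Gamma_m+\zeta)H+B
$$

for all $f\in\Pi_0$ and all trajectories $S_1,\dots,S_m$. Here $S_{-i}$ omits $S_i$.

**Proof.** *Choice of scale.* Let $\xi,\delta\in(0,1)$ be small. There are $k$ and $\eta$ such that every $m$-tuple of pairs with a $(k,\eta)$-grid is within distance $\xi$, entry by entry, of a pattern. Otherwise, take counterexamples with $k\to\infty$ and $\eta\to0$. By compactness of $\Delta^{2m}$ they have a limit point, and this limit is a pattern, a contradiction.

Choose cells of $\rho$-diameter at most $\eta$, and apply Lemma A.1. For a nonempty list $Y$, let $A(Y)$ be the union of its cells and put

$$
q_Y=(1-\delta)q_{A(Y)}+\delta/K,
$$

with $q_A$ as in Lemma D.2. Let $q_\emptyset$ be uniform.

*Cost at random times.* Take any $m$ sequences of length $N$ labeled by $f$, and any indices. Let $r_i$ be the diameter of $A(Y_i)$, with $r_i=0$ for an empty list. Pick $b_i\in\mathsf b_i$. If $Y_i$ is nonempty, pick $a_i$ in the closure of $A(Y_i)$ with $\rho(a_i,b_i)\ge r_i/2$. Otherwise take $a_i=b_i$.

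By Lemma A.1(b), these pairs have a $(k,\eta)$-grid. Hence some pattern $(a_i',b_i')$ satisfies

$$
r_i\le2\rho(a_i',b_i')+4\xi\qquad\text{for all }i .
$$

It follows that $\sum_ir_i^2\le4\Lambda_m+39m\xi$, and that at most $\min\{\mathrm{ord},m\}$ of the $r_i$ exceed $4\xi$. For $\xi$ small in terms of $m,K,\varepsilon,\zeta$, Lemma D.2 gives

$$
\sum_{i:\ y^i_{s_i}\in Y_i}D_\varepsilon\big(f(x^i_{s_i})\|q_{A(Y_i)}\big)\le\Gamma_m+\zeta/2 .
$$

Smoothing adds at most $\log\frac1{1-\delta}$ to each term. A list that misses its label costs at most $\log(K/\delta)$. By Lemma A.1(a), for uniform indices and small $\delta$,

$$
\mathbb E\sum_{i=1}^mD_\varepsilon\big(f(x^i_{s_i})\|q_{Y_i}\big)\le\Gamma_m+\frac\zeta2+m\log\frac1{1-\delta}+m\delta\log\frac K\delta\le\Gamma_m+\zeta .\tag{1}
$$

*The policies.* If $H<N$, the uniform policy suffices. Otherwise, divide the horizon into consecutive blocks $0,\dots,N-1$ of length $\lfloor H/N\rfloor$. Predict uniformly on the remaining steps, at total cost at most $N\log K$.

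A member of $\mathcal Q(T)$ is specified by:

1. a position $i\in[m]$ at which the current trajectory is inserted into $T$;
2. a marked step $\omega^{i'}_s$ in each block $s$ of each trajectory $i'$;
3. a guessed label for every marked step;
4. indices $s_{i'}$ for $i'\ne i$.

At a step $h$ in block $s$, the policy sets $s_i=s$ and runs the rule of Lemma A.1 with the guessed labels. The other sequences consist of the marked states of $T$. Sequence $i$ consists of the current trajectory's marked states in earlier blocks, followed by $x_h$. The prediction is $q_{Y_i}$.

This uses no future states. The number of policies is at most $mN^m(H|\mathcal C|)^{mN}$, which is at most $(2H)^B$ for a suitable $B$.

Now fix $f$ and $S_1,\dots,S_m$. Draw all marks and indices independently and uniformly, and take the guesses to be the labels given by $f$. A uniform step in the blocks has the law of $\omega^i_{s_i}$, and the prediction in a block does not use the current trajectory's mark in that block. Bounding a minimum by an average gives

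$$
\min_{q\in\mathcal Q(S_{-i})}c(f,q;S_i)\le H\,\mathbb E\,D_\varepsilon\big(f(x^i_{s_i})\|q_{Y_i}\big)+N\log K,
$$

where the right side refers to the $m$ sequences of marked states. Sum over $i$ and apply (1) conditionally on the marks. $\square$

### A.3 Proof of Theorem 3.1

Take $m=n+1$. Output the mixture of Lemma D.1 with the uniform prior on $\mathcal Q(S_1,\dots,S_n)$. For i.i.d. trajectories, the $m$ summands in Proposition A.2 have equal expectations. Hence, for every $f$ with $L(f)<\infty$,

$$
\mathbb E\,L(\hat\pi)\le(1+\varepsilon)L(f)+\frac{(\Gamma_{n+1}+\zeta)H+B}{n+1}+2B\log(2H).
$$

Take the infimum over $f$ and enlarge $B$. $\square$

### A.4 Proof of Theorem 3.2

We use the theorem of Moran and Yehudayoff (2016). For a Boolean class of finite VC dimension, there are an integer $\kappa\ge1$ and a fixed reconstruction map with the following property. Every finite sample labeled by a member of the class has a subsample of at most $\kappa$ labeled points from which, with at most $\kappa$ extra bits, the map produces a function agreeing with the whole sample. Apply this to the functions defining the pseudo-dimension.

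Theorem 3.1 handles the finitely many $n<2\kappa$, so assume $n\ge2\kappa$. Fix $\xi\in(0,1/2)$ and put

$$
n_2=\lfloor\xi n\rfloor,\qquad n_1=n-n_2,\qquad m=n_1+1,\qquad \ell=\log(2nH).
$$

Let $T$ consist of the first $n_1$ trajectories. The constants $B_1,B_2,\dots$ depend only on $\Pi_0$, $\varepsilon$ and $\xi$. Fix a comparator $f$ with $L(f)<\infty$. The learner does not depend on it.

*Codes.* Let $M=KHn$. The *code* of $f$ at $x$ is the array of bits $\mathbf 1\{f(u|x)>j/M\}$ for $u\in\mathcal A$ and $0\le j<M$. Decode any such array by giving each token probability proportional to its number of ones, or uniformly if there are none.

In the code of $f$, token $u$ has $\lceil Mf(u|x)\rceil$ ones. Its decoded probability is therefore at least $f(u|x)/(1+K/M)$. A policy that decodes the code of $f$ throughout a trajectory thus has cost at most $HK/M=1/n$.

*A fallback family.* Let $\mathcal R(T)$ contain:

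- the decodings of all reconstructions from at most $\kappa$ extra bits and at most $\kappa$ labeled triples $(x,u,j/M)$ with $x$ occurring in $T$;
- the sets $\mathcal Q(T')$ of Proposition A.2, at width $\kappa$ and slack $\xi$, for all $(\kappa-1)$-tuples $T'$ from $T$.

Then $\log|\mathcal R(T)|\le B_1\ell$.

Given any $m$ trajectories, compress the codes of $f$ on all their states. Choose $\kappa$ trajectories that contain the retained states. If any other trajectory is left out, the first part of the family has a policy of cost at most $1/n$ on it. For the chosen trajectories, the second part gives leave-one-out costs summing to at most $(\Gamma_\kappa+\xi)H+B_2$. By exchangeability, a fresh trajectory $S$ satisfies

$$
\mathbb E\min_{q\in\mathcal R(T)}c(f,q;S)\le\frac{(\Gamma_\kappa+\xi)H+B_2}m+\frac1n .\tag{2}
$$

*Using the fallback rarely.* Let $\mathcal G\subseteq\Pi_0$ contain one representative for each table of codes on the states of $T$. Sauer's lemma gives $\log|\mathcal G|\le B_3\ell$. For $g\in\mathcal G$, let $\bar q_g$ be the mixture of Lemma D.1 that gives weight $1-\frac1{2n}$ to the decoding of $g$ and spreads the rest uniformly over $\mathcal R(T)$.

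Let $\hat g$ represent $f$. Apply Lemma D.3 with $E_g=E'_g$ equal to the set of trajectories on which the codes of $g$ and $f$ differ. Together with Sauer's lemma, it gives $\Pr(S\in E_{\hat g})\le B_4\ell/n$.

In Lemma D.1, choose the decoding of $\hat g$ when $S\notin E_{\hat g}$, and the best member of $\mathcal R(T)$ otherwise. Since costs are nonnegative,

$$
\mathbb E\,L(\bar q_{\hat g})\le(1+\varepsilon)L(f)+\frac3n+\mathbb E\min_{q\in\mathcal R(T)}c(f,q;S)+\frac{2B_4\ell}n\big(\log(2n)+B_1\ell\big).
$$

Finally, aggregate $\{\bar q_g:g\in\mathcal G\}$ on the remaining $n_2$ trajectories by Lemma D.4. This adds at most $B_3\ell/(\xi n)$. By (2) and $m\ge(1-\xi)(n+1)$,

$$
\mathbb E\,L(\hat\pi)\le(1+\varepsilon)L(f)+\frac{\Gamma_\kappa+\xi}{1-\xi}\cdot\frac H{n+1}+\frac{B_5\ell^2}{n+1}.
$$

Choose $\xi$ so that $(\Gamma_\kappa+\xi)/(1-\xi)\le\Gamma_\kappa+\zeta$, and use $\Gamma_\kappa\le\Gamma_{n+1}$. $\square$

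## B Proof of Theorem 4.1 (Main Lower Bound)

The backbone will query the posterior median of an unknown threshold, as in the feedback code of Horstein (1963). Fix a pattern $(a_i,b_i)_{i\le m}$ with $m=n+1$.

*An ideal model.* Draw $\theta_1,\dots,\theta_m$ independently and uniformly from $[0,1]$. Each document has an independent uniform prompt $z\in[m]$. After prompt $i$ and prefix $\mathbf u$, draw the next token from $a_i$ if $\mu_i(\mathbf u)\le\theta_i$, and from $b_i$ otherwise.

Here $\mu_i(\mathbf u)$ is defined recursively as a median of $\theta_i$ given that a single document has prompt $i$ and prefix $\mathbf u$. For prefixes of probability zero, set it to $1/2$. The posterior has a density, so it gives probability exactly $1/2$ to each side of the median.

List the distinct values of $\mu_i$ on prefixes shorter than $H$ as $v_{i,1}<v_{i,2}<\cdots$. There are at most $k=K^H$ of them. Put $t_i=\#\{l:v_{i,l}\le\theta_i\}$. The model depends on $\theta$ only through $t$.

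Let $T$ denote the training prompts and tokens, and let $(z,u_{1:H})$ be the test document. For each $i$, the event that $z=i$ and no training prompt equals $i$ has probability $m^{-1}(1-1/m)^n\ge1/(em)$. On this event, $\theta_i$ is independent of $T$. At every step, the next token then comes from $a_i$ or $b_i$ with posterior probability $1/2$ each. The chain rule gives

$$
I(t;u_{1:H}\mid T,z)\ge\frac H{em}\sum_{i=1}^m\mathrm{JS}(a_i,b_i).\tag{3}
$$

*Realization in $\Pi_0$.* Take a $(k,\eta)$-grid. Define $\phi(i,\mathbf u)=x^{i,l}$, where $l$ is determined by $\mu_i(\mathbf u)=v_{i,l}$. This backbone is deterministic and does not depend on $t$. Draw $t$ as above and use $f_t$ as the teacher. Every such instance has zero approximation error.

The posterior predictive law minimizes average KL. Hence every learner has average risk at least $I(t;u_{1:H}\mid T,z)$, now computed in this model.

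Since $l\le t_i$ exactly when $v_{i,l}\le\theta_i$, each next-token law is within $\eta$ of the ideal one. The variables $(t,T,z,u_{1:H})$ range over a finite set that does not depend on $\eta$. As $\eta\to0$, their joint law converges to the ideal law, and so does the mutual information. Inequality (3) completes the proof. $\square$

## C Remaining Proofs

**Proof of Corollary 3.3.** The real exponential field is o-minimal (Wilkie, 1996). In such a structure, any $N$ members of a fixed definable family of subsets of $\mathbb R^p$ produce $O(N^p)$ membership patterns (Johnson and Laskowski, 2010; Aschenbrenner et al., 2016). Applied to the full parameter $(\theta,\psi)$, this shows that the pseudo-dimension is finite.

Suppose a pattern has $d$ pairs with $a_i\ne b_i$, and delete the others. Choose $u_i$ with $a_i(u_i)\ne b_i(u_i)$, and let $c_i$ be the midpoint of these two probabilities. For a small fixed $\eta$, a $(k,\eta)$-grid realizes $(k+1)^d$ patterns of the $dk$ inequalities $f(u_i|x^{i,l})>c_i$. It does so with a positive margin independent of $k$.

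By uniform continuity, we can round $\psi$ to a fixed finite net without changing these patterns. Thus $(k+1)^d=O(k^p)$ as $k\to\infty$, so $d\le p$. Now apply Theorem 3.2. $\square$

**Proof of Theorem 3.4.** Build a smallest $\gamma$-cover on the states of the first $\lfloor n/2\rfloor$ trajectories. Aggregate it on the other trajectories by Lemma D.4, at cost $O(\mathcal E(\gamma)/n)$.

Fix $f$, let $\hat g$ be its representative in the cover, and write $\mathsf d(g,S)=\max_h\rho(f(x_h),g(x_h))$. For $r\ge\gamma$, put

$$
E_g=\{S:\mathsf d(g,S)>3r\},\qquad E'_g=\{S:\mathsf d(g,S)>r\}.
$$

No trajectory in the first half lies in $E'_{\hat g}$. On any double sample, the sets $\{i:\mathsf d(g',S_i)>2r\}$, with $g'$ in an $r$-cover, meet the hypothesis of Lemma D.3. Hence $\Pr(\mathsf d(\hat g,S)>3r)\lesssim\min\{1,\mathcal E(r)/n\}$. Integrating,

$$
\mathbb E\,\mathsf d(\hat g,S)^2\lesssim\gamma^2+\int_\gamma^1r\min\{1,\mathcal E(r)/n\}\,dr .
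$$

If $a,b\in\Delta$ have entries at least $e^{-G}$, then $\|\log(a/b)\|_\infty\le2e^{G/2}\rho(a,b)$ and $\mathrm{KL}(a\|b)\le4e^G\rho^2(a,b)$. For every $p\in\Delta$, Pinsker's inequality now gives

$$
\begin{aligned}
\mathrm{KL}(p\|b)-\mathrm{KL}(p\|a)&=\langle p-a,\log(a/b)\rangle+\mathrm{KL}(a\|b)\\
&\le\varepsilon\,\mathrm{KL}(p\|a)+\frac{6e^G}\varepsilon\rho^2(a,b).
\end{aligned}
$$

Apply this with $p=\pi_h^\star$, $a=f(x_h)$ and $b=\hat g(x_h)$. Summing over $h$ and taking expectations proves the first claim. The choice $\gamma=(nH)^{-1/(2+\alpha)}$ gives the second. $\square$

**Proof of Proposition 4.2.** Use a $(1,\eta)$-grid of width $m=n+1$, a uniform $t\in\{0,1\}^m$, uniform prompts, and $\phi(i,\mathbf u)=x^{i,1}$. A stepwise prediction cannot use earlier test tokens. Its average loss at step $h$ is therefore at least $I(t;u_h\mid T,z)$. As in Appendix B, the limit of this quantity as $\eta\to0$ is at least $\frac1{em}\sum_i\mathrm{JS}(a_i,b_i)$. $\square$

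**Proof of Theorem 4.3.** The two possible laws $a_i,b_i$ at coordinate $i$ satisfy $\rho(a_i,b_i)\asymp i^{-1/\alpha}$. At radius $r$, only $O_\alpha(r^{-\alpha})$ coordinates matter, and each has at most $nH+1$ threshold patterns on the given states. This proves the entropy bound.

Theorem 3.4 gives the shared upper bound. For the decomposable class, apply it with horizon one to each pair $(x_h,u_h)$. Conditioning the teacher on the full history adds the same nonnegative amount to the losses of the learner and the comparator, so the oracle inequality is preserved.

The first $m$ coordinates form a pattern. Thus $\Lambda_m\gtrsim\sum_{i\le m}i^{-2/\alpha}\ge\max\{1,m^{1-2/\alpha}\}$, and Theorem 4.1 gives the term $n^{-\min\{1,2/\alpha\}}$.

For the other term, draw states independently and uniformly from $\{(i,1):D<i\le2D\}$, and let the $\theta_i$ be independent fair bits. Before any prediction, the learner has seen fewer than $V=(n+1)H$ state–token pairs. Fix the current coordinate $i$ and all the other bits. The laws of these observations under $\theta_i=0$ and $\theta_i=1$ have KL divergence $O(VD^{-1-2/\alpha})$.

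Take $D=\lceil(CV)^{\alpha/(2+\alpha)}\rceil$ with $C$ large, so that their total variation distance is at most $1/2$. Every $q\in\Delta$ satisfies $\mathrm{KL}(a_i\|q)+\mathrm{KL}(b_i\|q)\ge\rho^2(a_i,b_i)/2$. Each step therefore costs $\Omega_\alpha(D^{-2/\alpha})=\Omega_\alpha(V^{-2/(2+\alpha)})$ on average.

For the decomposable class, draw a separate $\theta$ for each step. Only $n$ observations then concern the current bit, so the same argument applies with $V=n+1$. $\square$

**Proof of Corollary 5.1.** Play a most probable action under the policy of Theorem 3.2. At each override, the expert's action has predicted probability at most $1/2$. The expected number of overrides is thus at most $\mathbb E\,L(\hat\pi)/\log2$.

For the lower bound, use Appendix B with $\min\{d,n+1\}$ pairs of distinct point masses. For small $\eta$ the grid is exact. When the test prompt is unseen and corresponds to one of these pairs, every expert action is a fair bit given the past. $\square$

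## D Technical Tools

**Lemma D.1 (Choosing an expert in hindsight).** Let $q^j$ be finitely many policies with prior probabilities $w_j>0$. Let $\bar q_h$ be the average of the $q_h^j$ with weights proportional to $w_j\prod_{l<h}q^j_l(u_l)$, or uniform if all weights vanish. For $\varepsilon\in[0,1]$ and $L(f)<\infty$,

$$
L(\bar q)\le(1+\varepsilon)L(f)+\mathbb E\min_j\big\{c(f,q^j;S)+2\log(1/w_j)\big\}.
$$

**Proof.** Assume that the right side is finite, and let $J=J(S)$ attain the minimum. When the cost is finite, put

$$
V_j=\sum_h\log\frac{f(u_h|x_h)}{q^j_h(u_h)}-c(f,q^j;S).
$$

Since $\prod_h\bar q_h(u_h)\ge w_J\prod_hq^J_h(u_h)$,

$$
L(\bar q)\le L(f)+\mathbb E\big[V_J+c(f,q^J;S)+\log(1/w_J)\big].
$$

If $\varepsilon=0$, then $V_J\le0$ and we are done.

Otherwise, let $\tilde q_h^j$ be the probability vector proportional to $f(x_h)(f(x_h)/q^j_h)^{1/\varepsilon}$, or zero if the normalizer is infinite. Then $W_j=\prod_h\tilde q^j_h(u_h)/\pi_h^\star(u_h)$ has expectation at most one, so $\mathbb E[w_JW_J]\le\sum_jw_j\mathbb E W_j\le1$. Also,

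$$
\log W_J=\frac{V_J}\varepsilon-\sum_h\log\frac{\pi_h^\star(u_h)}{f(u_h|x_h)}.
$$

Jensen's inequality gives $\mathbb EV_J\le\varepsilon L(f)+\varepsilon\,\mathbb E\log(1/w_J)$. $\square$

**Lemma D.2 (Predicting from a list).** Let $A\subseteq\Delta$ be nonempty, with $\rho$-diameter $r$. Put $\bar a(u)=\sup_{a\in A}a(u)$ and $Z=\sum_u\bar a(u)$. Let $q_A=\bar a/Z$ be the normalized maximum likelihood law (Shtarkov, 1987). For $a\in A$ and $\varepsilon\in(0,1]$,

$$
D_0(a\|q_A)\le\min\{\log K,\,2Kr\},\qquad D_\varepsilon(a\|q_A)\le7Kr^2/\varepsilon .
$$

**Proof.** Discard tokens with $\bar a(u)=0$. The vector $v=\sqrt{\bar a}-\sqrt a$ has entries in $[0,r]$. We have $D_0(a\|q_A)\le\log Z$, $Z\le K$, and

$$
\log Z\le Z-1=\sum_u\big(2v\sqrt{\bar a}-v^2\big)\le2Kr .
$$

This proves the first bound.

Next, $\log(a/\bar a)\le-2v/\sqrt{\bar a}$ and $(\bar a-p)/\sqrt{\bar a}\le2(\sqrt{\bar a}-\sqrt p)$. For every probability vector $p\ll a$, these give

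$$
\begin{aligned}
\sum_up\log\frac a{q_A}&\le\sum_u\Big(\frac{2v(\bar a-p)}{\sqrt{\bar a}}-v^2\Big)\le3\|v\|_2^2+4\langle v,\sqrt a-\sqrt p\rangle\\
&\le(3+4/\varepsilon)Kr^2+\varepsilon\,\mathrm{KL}(p\|a).
\end{aligned}
$$

Conclude by the Gibbs formula $D_\varepsilon(a\|q)=\sup_{p\ll a}\{\sum_up\log(a/q)-\varepsilon\,\mathrm{KL}(p\|a)\}$. $\square$

**Lemma D.3 (Double sampling).** For each $g\in\Pi_0$, let $E_g\subseteq E'_g$ be sets of trajectories. Suppose that any $2n$ trajectories admit a family of at most $M$ index sets such that, for every $g$, some member $I$ satisfies

$$
\{i:S_i\in E_g\}\subseteq I\subseteq\{i:S_i\in E'_g\}.
$$

Let $\hat g$ be chosen from $n$ i.i.d. trajectories so that none lies in $E'_{\hat g}$. Then a fresh trajectory satisfies $\Pr(S\in E_{\hat g})\le16\log(2M)/n$.

**Proof.** This is the classical ghost-sample argument. Let $\lambda\ge8/n$. If $P^\star(E_{\hat g})\ge\lambda$, Chebyshev's inequality shows that, with probability at least $1/2$, at least $\lambda n/2$ of $n$ ghost trajectories lie in $E_{\hat g}$. Some index set of size at least $\lambda n/2$ then lies entirely in the ghost half.

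Swap each training–ghost pair independently at random. A fixed index set of this size lies in the ghost half with probability at most $2^{-\lambda n/2}$. Thus $\Pr(P^\star(E_{\hat g})\ge\lambda)\le2M\,2^{-\lambda n/2}$. Integrate over $\lambda$. $\square$

**Lemma D.4 (Progressive mixture; Yang, 2000; Catoni, 2004).** Given $M$ policies $q^j$ and $n\ge0$ fresh trajectories, some learner satisfies

$$
\mathbb E\,L(\hat\pi)\le\min_jL(q^j)+\frac{\log M}{n+1}.
$$

**Proof.** Run the uniform-prior mixture through $n+1$ trajectories, carrying its weights forward. Its total log-loss exceeds that of any $q^j$ by at most $\log M$. Output the policy used on a uniformly chosen trajectory, which depends only on the preceding ones, and take expectations. $\square$

## E Limitations

The guarantees are in expectation, and the learners are not computationally efficient. The constants $B$ come from compactness and Ramsey arguments. They can be very large and are not bounded in terms of the order dimension alone.

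The upper bounds hold for every state process, while the lower bounds use a worst-case one. A particular backbone may be easier. When the order dimension is zero, we prove that the error is $o(H)$ but do not determine its rate for every class. For approximation factor exactly one, we characterize when the error is linear in $H$, but our bounds on its coefficient need not match for classes whose patterns have small separations.
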